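\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\mN}{\mathcal N}
\newcommand{\mA}{\mathcal A}
\newcommand{\mB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\wx}{\widehat x}
\newcommand{\wX}{\widehat X}
\newcommand{\wK}{\widehat K}
\newcommand{\wZ}{\widehat Z}
\newcommand{\wpsi}{\widehat\psi}

\title{A Short Proof of the Depth-to-Width Expansion\\ for Weakly Nonlinear Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

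\begin{document}
\maketitle

\begin{abstract}
Hanin and Zlokapa computed, by a non-rigorous diagrammatic method, the first correction in $L/N$ to the Bayesian partition function of a network with depth $L$, width $N$ and activation $\phi(t)=t+\psi t^3/3L$. We give a short rigorous proof of their expansion. It consists of a change of variables, one Taylor expansion per layer, and a martingale moment bound. It uses neither diagrams nor a diffusion limit.
\begin{itemize}
\item The expansion holds with the predicted error $O(L^2/N^2+1/L)$, once two numerical constants are corrected.
\item At positive temperature the error is controlled jointly in depth, width, input dimension and number of samples. For a given dataset of full rank it is uniform in the temperature, including zero temperature.
\item The correction has a two-line closed form, from which we read off the evidence and the data-dependent kernel.
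\end{itemize}
\end{abstract}

\section{Introduction}

A very wide neural network with random weights is close to a Gaussian process, so Bayesian inference with it is close to kernel regression \cite{Neal}. The kernel is fixed before any data are seen. To describe how a network adapts to its training set, one needs the corrections to this limit, and one needs to know how they accumulate with depth.

Hanin and Zlokapa \cite{HZ24} found a nonlinear model in which the first correction is explicit. It is the fully connected network with $x^{(0)}=x\in\R^{N_0}$ and
\begin{equation}\label{eq:model}
x^{(\ell)}=\phi\lr{\frac{W^{(\ell)}x^{(\ell-1)}}{\sqrt{N_{\ell-1}}}}\in\R^{N_\ell},\qquad
f(x)=\frac{W^{(L+1)}x^{(L)}}{\sqrt{N_L}}\in\R,\qquad
\phi(t)=t+\frac{\psi}{3L}t^3 .
\end{equation}
Their main result \cite[Proposition 5.1]{HZ24} expands the partition function of this model to first order in $L/N$. Their conclusions about the evidence and the posterior are drawn from that formula. To reach it they represent all moments of the hidden-layer overlaps by a random graph process, treat six kinds of edge shuffle, compute generating functions for a process of self-loops, and resum the moments. In this article we prove the formula directly.

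\subsection{Informal Overview of Results}

The Gram matrix $K_\ell$ of layer $\ell$ is a Markov chain. Over $L$ layers it drifts by an amount of order one and fluctuates by an amount of order $\sqrt{L/N}$. The proof separates these two effects.

\begin{itemize}
\item \textbf{Removing the drift.} Let $H_\ell$ be the final Gram matrix that would result, at large $L$, if all layers after the $\ell$-th were infinitely wide. Then $H_0$ is the infinite-width kernel and $H_L=K_L$. One layer acts by the exact rule
\begin{equation}\label{eq:J}
H\ \longmapsto\ J_b(H,\Delta),\qquad
J_b(H,\Delta)_{\mu\nu}:=\frac{H_{\mu\nu}+\Delta_{\mu\nu}}{\sqrt{(1-2b\Delta_{\mu\mu})(1-2b\Delta_{\nu\nu})}} .
\end{equation}
Here $\Delta$ is essentially the error of a Gaussian sample covariance matrix, and the scalar $b$ measures the nonlinearity still to come.

\item \textbf{Adding up the layers.} Since $\Delta$ is almost centered and has variance of order $1/N$, only the quadratic term in the Taylor expansion of \eqref{eq:J} contributes.
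\begin{quote}
\underline{Takeaway}: The whole $L/N$ correction is a second derivative of \eqref{eq:J}, summed over the layers.
\end{quote}
\end{itemize}

\section{Statement of Results and Relation to Prior Work}

We fix notation in \S\ref{sec:def} and state the theorem in \S\ref{sec:res}. Earlier work and the scope of the result are discussed in \S\ref{sec:lit} and \S\ref{sec:lim}.

\subsection{Definitions}\label{sec:def}

\subsubsection{Model and Data}
Fix $\psi,\eta\in\R$. The training set is $(x_\mu,y_\mu)$, $\mu=1,\dots,P$, with $P\ge1$, and $x_0=x$ is the test input. Greek indices run over $0,\dots,P$ unless another range is shown. As in \cite{HZ24}, put
\[
\wpsi=\psi\,\frac{e^{2\eta}-1}{2\eta},\qquad
\wpsi_\mu=\wpsi\,\frac{|x_\mu|^2}{N_0},\qquad
\wx_\mu=\frac{e^\eta}{(1-2\wpsi_\mu)^{1/2}}\frac{x_\mu}{\sqrt{N_0}},\qquad
\wK_{\mu\nu}=\wx_\mu^\top\wx_\nu,
\]
and $\wX=(\wx_1,\dots,\wx_P)$. Values at $\eta=0$ are defined by continuity. We assume throughout that, for some constant $\kappa$,
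\begin{equation}\label{eq:ass}
\frac{|x_\mu|^2}{N_0}\le\kappa,\qquad 1-2\wpsi_\mu\ge\frac1\kappa,\qquad N_1,\dots,N_L\ge N,\qquad \frac{LP}{N}\le\kappa .
\end{equation}
The second condition keeps the inputs inside the domain of the feature map $x\mapsto\wx$. We write $\eps=L/N$. The architecture enters the answer through three numbers of size $O(\eps)$:
\[
\eps_j=\sum_{\ell=1}^L\frac{b_\ell^{\,j}}{N_\ell}\quad(j=0,1,2),\qquad
b_\ell=b(1-\ell/L),\qquad b(s)=\psi\int_0^s e^{-2\eta u}\,du .
\]

\subsubsection{Prior, Likelihood, Posterior}
The weights are independent $\mN(0,\sigma^2)$ with $\sigma^2=1+2\eta/L$. The partition function at inverse temperature $\beta$ is
\[
Z_\beta(x;\tau)=(2\pi\beta)^{P/2}\,\E\exp\Big[-i\tau f(x)-\frac\beta2\sum_{\mu=1}^P(f(x_\mu)-y_\mu)^2\Big],
\qquad Z_\infty=\lim_{\beta\to\infty}Z_\beta .
\]
These are the normalizations used in the computations of \cite[\S\S4--6]{HZ24}. The inverse temperature relative to the mean squared error is $B=\beta P$. The evidence is $Z_\beta(x;0)$, and $Z_\beta(x;\tau)/Z_\beta(x;0)$ is the characteristic function of the predictive posterior.

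Define $(K_\ell)_{\mu\nu}=\sigma^2N_\ell^{-1}\langle x^{(\ell)}_\mu,x^{(\ell)}_\nu\rangle$. Given the hidden layers, the outputs have law $\mN(0,K_L)$. Writing the likelihood as a Fourier integral therefore gives $Z_\beta(x;\tau)=\E F(K_L)$ for $\beta<\infty$, where
\begin{equation}\label{eq:F}
F(K)=\int_{\R^P}\exp\Big[\sum_{\mu=1}^P\Big(iy_\mu t_\mu-\frac{t_\mu^2}{2\beta}\Big)-\frac12t^\top Kt\Big]dt_1\cdots dt_P,\qquad t=(\tau,t_1,\dots,t_P).
\end{equation}
The partition function of kernel regression with features $\wx$ is $\wZ_\beta(x;\tau):=F(\wK)$. By completing the square, inserting a polynomial $p(t)$ into this last integral multiplies it by $\E_*p$. Here $\E_*$ is the Gaussian average over $(t_1,\dots,t_P)$ with covariance and complex mean
\[
M=(\beta^{-1}I+\wX^\top\wX)^{-1},\qquad t_*=M(iy-\tau\wX^\top\wx_0).
\]

\subsection{Results}\label{sec:res}

\subsubsection{Expansion Around the Kernel Regime}
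With $v=\wK t$, define
\begin{gather*}
p_0=\frac14(t^\top v)^2,\qquad p_1=\sum_\mu t_\mu v_\mu\big(v_\mu^2-2\wK_{\mu\mu}\big),\\
p_2=\sum_{\mu,\nu}t_\mu t_\nu\wK_{\mu\nu}^2\big(v_\mu v_\nu-\wK_{\mu\nu}\big)-3\sum_\mu t_\mu v_\mu\wK_{\mu\mu}^2 .
\end{gather*}
Powers such as $\wK_{\mu\nu}^2$ are always powers of the entry.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass}, and define $\mathcal E$ by
\[
Z_\beta(x;\tau)=\wZ_\beta(x;\tau)\big(1+\Gamma(\tau)\big)+\mathcal E,\qquad
\Gamma(\tau)=\E_*[\eps_0p_0+\eps_1p_1+\eps_2p_2].
\]
\begin{enumerate}
\item[(i)] There is $C=C(\psi,\eta,\kappa)$ such that, for $L\ge C$ and $0<\beta<\infty$,
\[
(2\pi\beta)^{-P/2}|\mathcal E|\le C(1+B+\tau^2)^6\lr{\frac{L^2}{N^2}+\frac1L}.
\]
\item[(ii)] Suppose $x_1,\dots,x_P$ are linearly independent. There is $C$, depending also on the training set, $x$ and $\tau$, such that for $L\ge C$ the limit $Z_\infty$ exists and, for all $0<\beta\le\infty$,
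\[
|\mathcal E|\le C\,|\wZ_\beta(x;\tau)|\lr{\frac{L^2}{N^2}+\frac1L}.
\]
\end{enumerate}
\end{theorem}

The prefactor on the left in (i) only undoes the normalization of $Z_\beta$. Part (i) needs neither $P<N_0$ nor full rank, and already gives the error term asserted in \cite{HZ24}. Part (ii) justifies passing to zero temperature. For fixed data $\Gamma=O(\eps)$, so the posterior converges to kernel regression as $L\to\infty$ and $L/N\to0$. We evaluate $\Gamma$ in Proposition \ref{prop:wick}, and give higher orders in Remark \ref{rem:all}.

\subsubsection{Comparison with the Formula of Hanin and Zlokapa}\label{sec:compare}
Let all widths equal $N$. Set $g_1=\frac12(1+\coth\eta-\eta^{-1})$ and $g_2=\frac14(\eta^{-1}\coth\eta-\sinh^{-2}\eta)$. Then
\[
\int_0^1b=e^{-2\eta}\wpsi g_1,\qquad \int_0^1b^2=e^{-4\eta}\wpsi^2(g_1-g_2).
\]
Replacing $\eps_j$ by $\eps\int_0^1b^j$ changes it by $O(1/N)$, which the error term absorbs. The correction becomes
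\begin{equation}\label{eq:HZ}
\frac LN\Big[e^{-4\eta}\wpsi^2(g_1-g_2)(I_5-I_2)-2\wpsi I_3+e^{-2\eta}\wpsi g_1I_4+\frac14I_6\Big],
\end{equation}
where $I_2,\dots,I_6$ are the $\E_*$-averages of
\[
\sum t_\mu t_\nu\wK_{\mu\nu}^3,\qquad \sum\widehat M_\mu t_\mu v_\mu,\qquad \sum t_\mu v_\mu^3,\qquad
\sum t_\mu v_\mu\wK_{\mu\nu}^2t_\nu v_\nu,\qquad (t^\top v)^2,
\]
and
\begin{equation}\label{eq:Mhat}
\widehat M_\mu=\frac{|x_\mu|^2}{N_0}\cdot\frac{(1-2\wpsi_\mu)g_1+\frac32\wpsi_\mu(g_1-g_2)}{(1-2\wpsi_\mu)^2}.
\end{equation}

This is \cite[Proposition 5.1]{HZ24}, with the tensor products written in coordinates, except for two constants that are incorrect there. The coefficient of $I_4$ is printed with an extra factor $\frac12$, and \eqref{eq:Mhat} is printed with $3$ in place of $\frac32$. Both differences can be located in the graph count. Among $q$ disjoint edges there are $2q(q-1)$ choices of a vertex and an edge not containing it, whereas \cite[Lemma 3.3]{HZ24} counts $q(q-1)$. Also, $s$ loops at one vertex form $\binom s2$ pairs, whereas the printed $\widehat M$ corresponds to $s(s-1)$ pairs. We refer throughout to the arXiv text, and have not compared constants with the journal article \cite{HZ26}.

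\subsection{Review of Literature}\label{sec:lit}

The statement of the expansion, the feature map and the use of \eqref{eq:F} come from \cite{HZ24}, which followed the exact solution of the linear case in \cite{HZ23}. The map $\Phi_s$ below is the infinite-width kernel flow, computed for $\eta=0$ in \cite[\S4.2]{HZ24}.

The closest later work is by Hanin and Jiang \cite{HJ26}, who treat more general activations. They use the diffusion limit of Li, Nica and Roy \cite{LNR} to replace the network, at fixed $P$ and finite $\beta$, by a matrix stochastic differential equation, and then expand its partition function. In their first-order formula \cite[Takeaway 2]{HJ26} the nonlinearity shrinks with the expansion parameter; in our notation, $\psi$ is proportional to $LP/N$. The terms $p_1$ and $p_2$ are then of higher order. To reach fixed $\psi$ by that route one would need the diffusion limit followed by a small-noise expansion, and a rate of convergence to obtain the error $O(1/L)$. We perform only the expansion, on the layers themselves.

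At fixed depth, finite-width expansions appear in \cite{Yaida,Hanin,Celli,NO}. Composing a test function with a limiting flow and telescoping one-step errors is a classical device, related to Lindeberg's method. It is used for numerical schemes in \cite{TT} and for mean-field corrections in \cite{GLM}. What makes it short here is the closed form \eqref{eq:J}. In Lemma \ref{lem:det} we follow a normalized Gram determinant through the layers, an idea we take from \cite{JDB}.

\subsection{Limitations}\label{sec:lim}
\begin{itemize}
\item \textbf{Large $P$ at zero temperature.} The constant in (ii) depends on the dataset, and it must. For $\psi=\eta=\tau=0$, $y=0$ and equal widths, Bartlett's decomposition gives
\[
Z_\infty/\wZ_\infty=\prod_{j=0}^{P-1}\Big(\E\big[(\chi^2_{N-j}/N)^{-1/2}\big]\Big)^L\longrightarrow e^{\eps P(P+2)/4}
\]
as $L,N\to\infty$ at fixed $\eps$. As in \cite{HZ24}, our statements about the scale $LP/N$ describe the first-order coefficient. We do not bound the remainder of $\log Z_\infty$ as $P\to\infty$ at fixed $LP/N$.
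\item \textbf{Moments.} We approximate the posterior characteristic function. The words mean and variance in \S\ref{sec:post} refer to this approximation.
\item \textbf{Data models.} We do not revisit the applications in \cite{HZ24} to power-law data and benign overfitting.
\end{itemize}

\section{Computing the Prior: One Layer at a Time}\label{sec:prior}

In this section we expand the expectation of an arbitrary smooth function of $K_L$. Write $\norm A=\max_{\mu,\nu}|A_{\mu\nu}|$, and let $e,e',\dots$ label the entries on or above the diagonal of a symmetric matrix. For $\delta>0$ and $G$ smooth near the compact convex set
\[
\mB=\{H\succeq0:\|H-\wK\|\le2\delta\},
\qquad\text{put}\qquad
\norm G_k=\sup_{\mB}\sum_{j=0}^k\sum_{e_1,\dots,e_j}|\partial_{e_1}\cdots\partial_{e_j}G| .
\]
With $J_b$ as in \eqref{eq:J}, define
\[
\mA_bG(H)=\frac12\,\E\,\frac{d^2}{dh^2}\Big|_{h=0}G\big(J_b(H,h\xi)\big),\qquad \xi=gg^\top-H,\quad g\sim\mN(0,H).
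\]
By Wick's formula,
\begin{equation}\label{eq:cov}
\E\,\xi_{\mu\nu}\xi_{\mu'\nu'}=H_{\mu\mu'}H_{\nu\nu'}+H_{\mu\nu'}H_{\nu\mu'} .
\end{equation}
So $\mA_b$ is a second-order differential operator, and each of its coefficients is one of finitely many polynomials in $b$ and at most ten entries of $H$. Hence $\norm{\mA_{b_\ell}G}_k\le C_k\norm G_{k+2}$. Constants in this section depend only on $\psi,\eta,\kappa,\delta$ and any displayed subscript.

\begin{proposition}\label{prop:prior}
Let $0<\delta\le\delta_0(\psi,\eta,\kappa)$ and $L\ge C$. There is an event $\Omega$ on which $K_L\in\mB$, such that $\PP(\Omega^c)\le C_p\eps^p$ for all $p\ge1$ and, for every $G$ as above,
\[
\Big|\E[G(K_L);\Omega]-G(\wK)-\sum_{\ell=1}^L\frac{\mA_{b_\ell}G(\wK)}{N_\ell}\Big|\le C\norm G_6\lr{\eps^2+\frac1L}.
\]
\end{proposition}

We will use the following standard inequality \cite{DFJ}: for real martingale differences $X_1,\dots,X_n$ and $p\ge2$,
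\begin{equation}\label{eq:mart}
\E|X_1+\dots+X_n|^p\le C_p\,n^{p/2}\max_i\E|X_i|^p .
\end{equation}

\subsection{Derivation of Proposition \ref{prop:prior}}

\paragraph{Step 1: Change of variables.}
For $0\le s\le1$ let $\Phi_s(K)=RKR$, where $R$ is diagonal with
\[
R_{\mu\mu}=\big(e^{-2\eta s}-2b(s)K_{\mu\mu}\big)^{-1/2},
\]
provided all the brackets are positive. Then $\Phi_0$ is the identity and $\Phi_1(K_0/\sigma^2)=\wK$. In terms of $H=\Phi_s(K)$, the factor $R_{\mu\mu}$ equals
\begin{equation}\label{eq:r}
r_\mu(s):=e^{\eta s}\big(1+2b(s)H_{\mu\mu}\big)^{1/2}.
\end{equation}
Now $b(s)$ lies between $0$ and $b(1)$, and $1+2b(1)\wK_{\mu\mu}=(1-2\wpsi_\mu)^{-1}$. We can therefore choose $\delta_0$ so that \eqref{eq:r} lies in $[1/C,C]$ for all $H\in\mB$ and $s\in[0,1]$.

Set $H_\ell=\Phi_{1-\ell/L}(K_\ell)$ if this is defined and belongs to $\mB$. Otherwise set $H_\ell=\wK+2\delta I$, so that $H_\ell\in\mB$ always. Let
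\[
T=\inf\{\ell\le L:\|H_\ell-\wK\|>\delta\},\qquad \Omega=\{T>L\}.
\]
We have $\|H_0-\wK\|\le C/L$, so $T\ge1$. On $\Omega$ we have $H_L=K_L$.

\paragraph{Step 2: One layer.}
Condition on the first $\ell-1$ layers and suppose $T\ge\ell$. Write
\[
K=K_{\ell-1},\quad H=H_{\ell-1},\quad n=N_\ell,\quad b=b_\ell,\quad s=1-\ell/L,\quad s'=s+1/L,
\]
and define the functions $r_\mu$ by \eqref{eq:r} with this $H$. Thus $H_{\mu\nu}=r_\mu(s')r_\nu(s')K_{\mu\nu}$. The pre-activations of the $n$ neurons in layer $\ell$ are independent copies of $z\sim\mN(0,K)$. Let $w^1,\dots,w^n$ be the corresponding copies of $w_\mu=\sigma r_\mu(s)\phi(z_\mu)$, and put
\[
\Delta=\frac1n\sum_{i=1}^nw^i(w^i)^\top-H .
\]
Then $r_\mu(s)r_\nu(s)(K_\ell)_{\mu\nu}=H_{\mu\nu}+\Delta_{\mu\nu}$, and so
$r_\mu(s)^2\big(e^{-2\eta s}-2b(K_\ell)_{\mu\mu}\big)=1-2b\Delta_{\mu\mu}$.
It follows that, for a small constant $c>0$,
\begin{equation}\label{eq:update}
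H_\ell=J_b(H,\Delta)\qquad\text{whenever }\norm\Delta\le c .
\end{equation}

To find the moments of $\Delta$, write
\begin{equation}\label{eq:hermite}
\phi(z_\mu)=\Big(1+\frac{\psi K_{\mu\mu}}L\Big)z_\mu+\frac\psi{3L}\big(z_\mu^3-3K_{\mu\mu}z_\mu\big).
\end{equation}
Differentiating \eqref{eq:r} gives $(\log r_\mu)'(s')=\eta+\psi K_{\mu\mu}$. Hence
$\sigma r_\mu(s)(1+\psi K_{\mu\mu}/L)=r_\mu(s')(1+O(L^{-2}))$.
The vector $g_\mu=r_\mu(s')z_\mu$ has law $\mN(0,H)$, and we obtain
\[
w_\mu=\big(1+O(L^{-2})\big)g_\mu+O(L^{-1})\big(g_\mu^3-3H_{\mu\mu}g_\mu\big)
\]
with non-random coefficients. The cubic term is uncorrelated with every $g_\nu$, so $\norm{\E\Delta}=O(L^{-2})$.

The matrix $D=\Delta-\E\Delta$ is an average of $n$ independent centered matrices. The entries of each agree with those of a copy of $\xi$ up to $O(1/L)$ in any fixed moment norm. So the entries of $D$ have covariances $n^{-1}(\E\xi_e\xi_{e'}+O(1/L))$ and third moments $O(n^{-2})$. By \eqref{eq:mart}, and then by summing over entries,
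\begin{equation}\label{eq:D}
\E|D_e|^p\le C_pN^{-p/2},\qquad \E\norm D^p\le C_pP^2N^{-p/2}\qquad(p\ge2).
\end{equation}
Because $P/N\le\kappa/L$, we conclude that
\begin{equation}\label{eq:moments}
\E\Delta_e,\qquad \E\Delta_e\Delta_{e'}-\tfrac1n\E\xi_e\xi_{e'},\qquad
\E\Delta_e\Delta_{e'}\Delta_{e''},\qquad \E\norm\Delta^4\qquad\text{are all }O(L^{-2}).
\end{equation}

We claim that $G(H_\ell)$ differs from the cubic Taylor polynomial of $\Delta\mapsto G(J_b(H,\Delta))$ at $0$ by at most $C\norm G_4\norm\Delta^4$. Each entry of $J_b$ involves at most three entries of $\Delta$. So, by the chain rule, the absolute values of the derivatives of order at most four sum to at most $C\norm G_4$. If $\norm\Delta\le c$, the path $J_b(H,h\Delta)$, $0\le h\le1$, stays in $\mB$ because $H+h\Delta\succeq0$. The claim is then \eqref{eq:update} and Taylor's theorem. If $\norm\Delta>c$, then $G(H_\ell)$ and the polynomial each satisfy the bound separately. Taking expectations and using \eqref{eq:moments},
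\begin{equation}\label{eq:step}
\E\,G(H_\ell)=G(H)+\frac1n\mA_bG(H)+O\big(\norm G_4L^{-2}\big).
\end{equation}
The same two cases, with a linear Taylor polynomial for each entry, give
\begin{equation}\label{eq:linear}
\norm{H_\ell-H-\Lambda}\le C\big(\norm D^2+L^{-2}\big),\qquad
\Lambda_{\mu\nu}:=D_{\mu\nu}+bH_{\mu\nu}(D_{\mu\mu}+D_{\nu\nu}).
\end{equation}

\paragraph{Step 3: Summing over layers.}
Let $D_\ell,\Lambda_\ell$ be the matrices from Step 2 when $\ell\le T$, and zero otherwise. The $\Lambda_\ell$ are martingale differences. On $\Omega^c$, summing \eqref{eq:linear} gives
\[
\delta<\Big\|\sum_\ell\Lambda_\ell\Big\|+C\sum_\ell\norm{D_\ell}^2+\frac CL .
\]
Apply \eqref{eq:mart} to each entry of the first sum and Minkowski's inequality to the second. By \eqref{eq:D},
\[
\E\Big\|\sum_\ell\Lambda_\ell\Big\|^{2p+4}+\E\Big(\sum_\ell\norm{D_\ell}^2\Big)^{p+2}\le C_pP^2\eps^{p+2}\le C_p\kappa^2\eps^p .
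\]
Once $C/L\le\delta/2$, Markov's inequality gives $\PP(\Omega^c)\le C_p\eps^p$.

Finally, put $E_j(G)=\E[G(H_j);T>j]$. This differs from $\E G(H_{j\wedge T})$ by at most $\norm G_0\PP(\Omega^c)$. Summing \eqref{eq:step} over $\ell\le j\wedge T$ therefore yields
\begin{equation}\label{eq:rec}
E_j(G)=G(\wK)+\sum_{\ell=1}^j\frac{E_{\ell-1}(\mA_{b_\ell}G)}{N_\ell}+O_p\big(\norm G_4(\eps^p+L^{-1})\big),\qquad 0\le j\le L.
\end{equation}
In particular, $E_j(G)=G(\wK)+O(\norm G_4(\eps+L^{-1}))$. Apply this estimate to $\mA_{b_\ell}G$ and substitute it into \eqref{eq:rec} with $j=L$ and $p=2$. \hfill$\square$

\begin{remark}[All orders]\label{rem:all}
Substituting \eqref{eq:rec} into itself $k$ times, with $p=k+1$, gives
\[
\E[G(K_L);\Omega]=\sum_{j=0}^k\ \sum_{\ell_1<\dots<\ell_j}
\frac{\mA_{b_{\ell_1}}\cdots\mA_{b_{\ell_j}}G(\wK)}{N_{\ell_1}\cdots N_{\ell_j}}
+O_k\big(\norm G_{2k+4}(\eps^{k+1}+L^{-1})\big).
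\]
\end{remark}

\section{Perturbative Expansion of Partition Function}

We now apply Proposition \ref{prop:prior} to the function $F$ in \eqref{eq:F}.

\subsection{Derivation of Theorem \ref{thm:main}(i)}

We first identify the correction. Since $(1-2u)^{-1/2}=1+u+\frac32u^2+O(u^3)$, we have $t^\top J_b(\wK,h\xi)t=t^\top v+hq_1+h^2q_2+O(h^3)$, where
\[
q_1=t^\top\xi t+2b\sum_\mu t_\mu v_\mu\xi_{\mu\mu},\qquad
q_2=\sum_{\mu,\nu}t_\mu t_\nu\Big[2b\,\xi_{\mu\mu}\xi_{\mu\nu}+b^2\wK_{\mu\nu}\big(3\xi_{\mu\mu}^2+\xi_{\mu\mu}\xi_{\nu\nu}\big)\Big].
\]
By \eqref{eq:cov},
\begin{align*}
\E q_1^2&=2(t^\top v)^2+8b\sum t_\mu v_\mu^3+8b^2\sum t_\mu v_\mu\wK_{\mu\nu}^2t_\nu v_\nu,\\
\E q_2&=4b\sum t_\mu v_\mu\wK_{\mu\mu}+6b^2\sum t_\mu v_\mu\wK_{\mu\mu}^2+2b^2\sum t_\mu t_\nu\wK_{\mu\nu}^3 .
\end{align*}
So at $K=\wK$ the operator $\mA_b$ multiplies $e^{-t^\top Kt/2}$ by $\frac18\E q_1^2-\frac12\E q_2=p_0+bp_1+b^2p_2$. Differentiating \eqref{eq:F} under the integral sign gives
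\begin{equation}\label{eq:AF}
\sum_{\ell=1}^L\frac{\mA_{b_\ell}F(\wK)}{N_\ell}=\wZ_\beta(x;\tau)\,\Gamma(\tau).
\end{equation}
This also holds for $\beta=\infty$ if $\wX^\top\wX\succ0$.

Now take $\delta=\delta_0$ and $G=(2\pi\beta)^{-P/2}F$, which is smooth near the positive semidefinite cone. On the cone,
\[
G(K)=\E_{f\sim\mN(0,K)}\,e^{-U(f)},\qquad U(f)=i\tau f_0+\frac\beta2\sum_{\mu=1}^P(f_\mu-y_\mu)^2 .
\]
Thus $|G|\le1$, and $\Omega^c$ contributes $O(\eps^2)$ to $\E G(K_L)$. By \eqref{eq:F}, differentiating $G$ in the entry $K_{\mu\nu}$ applies $\partial_{f_\mu}\partial_{f_\nu}$ to $e^{-U}$, with a factor $\frac12$ if $\mu=\nu$. The function $U$ is quadratic, with
\[
\sum_\mu|\partial_\mu U|\le|\tau|+\sqrt{2B\operatorname{Re}U},\qquad \sum_{\mu,\nu}|\partial_\mu\partial_\nu U|=B .
\]
Powers of $\operatorname{Re}U$ are absorbed by $e^{-\operatorname{Re}U}$. So the absolute values of the derivatives of $e^{-U}$ of order $2j$ sum to at most $C_j(B+\tau^2)^j$. Hence $\norm G_6\le C(1+B+\tau^2)^6$, and Proposition \ref{prop:prior} with \eqref{eq:AF} proves (i). \hfill$\square$

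\subsection{Derivation of Theorem \ref{thm:main}(ii)}

At zero temperature $F$ is unbounded, so discarding $\Omega^c$ requires one more estimate. Let $K'$ denote the training block of $K$. Constants may now depend on the data and on $\tau$.

\begin{lemma}\label{lem:det}
If $K_0'\succ0$ and $L\ge C$, then $\E[1/\det K_L']\le C$.
\end{lemma}

Assume this for the moment. The absolute value of the integrand in \eqref{eq:F} is at most $e^{-t^\top Kt/2}$, whose integral is at most $(2\pi)^{P/2}(\det K')^{-1/2}$ for $K\succeq0$. By dominated convergence, $Z_\infty$ exists and equals $\E F(K_L)$ with $\beta=\infty$.

Choose $\delta\le\delta_0$ so that $K'\succ0$ throughout $\mB$. Put $\vartheta=\beta/(1+\beta)$, $K_\vartheta=(1-\vartheta)I+\vartheta K'$ and $k=(K_{\mu0})_{\mu\ge1}$. Evaluating \eqref{eq:F},
\[
G(K):=(2\pi\vartheta)^{-P/2}F(K)=\frac{\exp\big[-\frac12\tau^2K_{00}-\frac\vartheta2(y+i\tau k)^\top K_\vartheta^{-1}(y+i\tau k)\big]}{\sqrt{\det K_\vartheta}} .
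\]
This is a smooth, nowhere vanishing function of $(K,\vartheta)$ on the compact set $\mB\times[0,1]$. So $\norm G_6\le C$ and $|G(\wK)|\ge1/C$, uniformly in $\beta$. For every $K\succeq0$ the exponential has modulus at most one, so $|G|^2\le1/\det K_\vartheta\le1+1/\det K'$ by convexity of $1/\det$. Lemma \ref{lem:det} and the Cauchy--Schwarz inequality give
\[
|\E[G(K_L);\Omega^c]|\le C\,\PP(\Omega^c)^{1/2}\le C\eps^2 .
\]
Proposition \ref{prop:prior} and \eqref{eq:AF} now prove (ii). \hfill$\square$

\medskip
The lemma rests on two standard facts.
\begin{itemize}
\item If $K,A\succeq0$, their entrywise product satisfies $K\circ A\succeq0$ and $\det(K\circ A)\ge\det K\prod_\mu A_{\mu\mu}$. These are the theorems of Schur and Oppenheim \cite[\S7.5, \S7.8]{HornJohnson}.
\item If $q$ is a real polynomial of degree at most three in a Gaussian vector and $\E q^2=1$, then $\E|q|^p\le C_p$ for every $p>-1/3$. For $p>0$ see \cite[Chapter 5]{Janson}. For $p<0$ this follows from the bound $\PP(|q|\le u)\le Cu^{1/3}$ of \cite[Theorem 8]{CW}.
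\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:det}]
We keep only the training indices and drop the primes. Let
\[
V(K)=\frac{\prod_\mu(1+K_{\mu\mu})}{\det K}.
\]
It suffices to show that $\E V(K_\ell)\le(1+C/L)V(K)$, conditionally on any value $K\succ0$ of $K_{\ell-1}$.

By \eqref{eq:hermite}, the conditional mean of $K_\ell$ is $\bar K=\sigma^2K\circ A$, where
\[
A_{\mu\nu}=(1+\chi_\mu)(1+\chi_\nu)+\frac{2\psi^2}{3L^2}K_{\mu\nu}^2,\qquad \chi_\mu=\frac{\psi K_{\mu\mu}}L .
\]
Here $A\succeq0$ and $A_{\mu\mu}=1+2\chi_\mu+\frac53\chi_\mu^2\ge\frac25$, so $1/A_{\mu\mu}\le1+5|\chi_\mu|$. Oppenheim's inequality gives
\[
V(\bar K)\le\frac1{\det K}\prod_\mu\Big(\frac1{\sigma^2A_{\mu\mu}}+K_{\mu\mu}\Big)\le\Big(1+\frac CL\Big)V(K).
\]

Next write $K_\ell=\bar K^{1/2}S\bar K^{1/2}$. Then $S$ is an average of $n=N_\ell$ independent copies of $\zeta\zeta^\top$, where $\zeta=\sigma\bar K^{-1/2}\phi(z)$. For each unit vector $\theta$, the cubic polynomial $\theta^\top\zeta$ has second moment one. So $\E S=I$, and $\E\norm{S-I}^p\le C_pn^{-p/2}$ by \eqref{eq:mart}. Computing the volume of an ellipsoid in polar coordinates shows that $(\det S)^{-1/2}$ is the average of $(\theta^\top S\theta)^{-P/2}$ over the unit sphere. The Jensen and AM--GM inequalities then give
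\[
\E(\det S)^{-2}\le\sup_\theta\E(\theta^\top S\theta)^{-2P}
\le\sup_\theta\big(\E|\theta^\top\zeta|^{-4P/n}\big)^n
\le\sup_\theta\big(\E|\theta^\top\zeta|^{-1/4}\big)^{16P}\le C,
\]
since $n\ge LP/\kappa\ge16P$.

Let $\theta_\mu$ be the $\mu$-th column of $\bar K^{1/2}$ divided by $(1+\bar K_{\mu\mu})^{1/2}$, so that $|\theta_\mu|\le1$. Then
\begin{align*}
\frac{V(K_\ell)}{V(\bar K)}&=\frac{\prod_\mu\big(1+\theta_\mu^\top(S-I)\theta_\mu\big)}{\det S}\\
&=1+(\text{linear in }S-I)+O\lr{\norm{S-I}^2\,\frac{(1+\norm S)^P}{\det S}}.
\end{align*}
This is Taylor's theorem near $S=I$. Away from $I$, the error term dominates each of the other terms. By the Cauchy--Schwarz inequality, the expectation is at most $1+C/n\le1+C\kappa/L$.
\end{proof}

\subsection{Integrals in the Partition Function}

It remains to evaluate $\E_*$. The next formula plays the role of \cite[Proposition 5.2]{HZ24}. Extend $M$ by a zero row and column with index $0$, and set
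\begin{gather*}
m=(\tau,t_*),\qquad \omega=\wK m,\qquad \Pi=M\wK,\qquad \Xi=\wK-\wK M\wK,\\
u_\mu=\Pi_{\mu\mu}+m_\mu\omega_\mu,\qquad \gamma_{\mu\nu}=\tfrac14\eps_0+\eps_2\wK_{\mu\nu}^2 .
\end{gather*}

\begin{proposition}\label{prop:wick}
At every temperature covered by Theorem \ref{thm:main},
\begin{align}
\Gamma(\tau)={}&\sum_{\mu,\nu}\gamma_{\mu\nu}\Big[u_\mu u_\nu+M_{\mu\nu}\omega_\mu\omega_\nu-(M_{\mu\nu}+m_\mu m_\nu)\Xi_{\mu\nu}+\Pi_{\mu\nu}(\Pi_{\nu\mu}+2m_\nu\omega_\mu)\Big]\notag\\
&+\sum_\mu\Big[u_\mu\Big(\tfrac14\eps_0+\eps_1\big(\wK_{\mu\mu}-3\Xi_{\mu\mu}+3\omega_\mu^2\big)-3\eps_2\wK_{\mu\mu}^2\Big)-2\eps_1m_\mu\omega_\mu^3\Big].\label{eq:Gamma}
\end{align}
\end{proposition}

\begin{proof}
We have
\[
\eps_0p_0+\eps_2p_2=\sum_{\mu,\nu}\gamma_{\mu\nu}t_\mu t_\nu\big(v_\mu v_\nu-\wK_{\mu\nu}\big)+\sum_\mu\big(\tfrac14\eps_0-3\eps_2\wK_{\mu\mu}^2\big)t_\mu v_\mu .
\]
Under $\E_*$ the vectors $t,v$ have means $m,\omega$, and
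\[
\E_*tt^\top=M+mm^\top,\qquad \E_*tv^\top=\Pi+m\omega^\top,\qquad \E_*vv^\top=\wK-\Xi+\omega\omega^\top .
\]
The mean of a product of four jointly Gaussian variables is the sum over the three pairings of products of uncentered second moments, minus twice the product of the means. Apply this to $t_\mu t_\nu v_\mu v_\nu$ and to $t_\mu v_\mu^3$, and use the symmetry of $\gamma$.
\end{proof}

\section{Analysis of Evidence and Posterior}\label{sec:post}

We finish by specializing to $\beta=\infty$, with linearly independent training inputs. Write $\wx_0=\sum_{\mu\ge1}a_\mu\wx_\mu+\wx_\perp$, where $\wx_\perp$ is orthogonal to the training features. Put
\[
\bar f=\sum_{\mu\ge1}a_\mu y_\mu,\qquad \alpha=(\wX^\top\wX)^{-1}y,\qquad
\lambda_\nu=1-\alpha_\nu y_\nu\ \ (\nu\ge1),\qquad
\rho_\mu=2\sum_{\nu\ge1}\gamma_{\mu\nu}\lambda_\nu .
\]

\begin{corollary}[Zero temperature]\label{cor:zero}
Fix the data and $\tau$, and let $L\to\infty$ and $\eps\to0$. Up to errors $O(\eps^2+1/L)$, the evidence satisfies
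\begin{align}
\log\frac{Z_\infty(x;0)}{\wZ_\infty(x;0)}={}&\sum_{\mu,\nu\ge1}\gamma_{\mu\nu}\big(\lambda_\mu\lambda_\nu-M_{\mu\nu}y_\mu y_\nu\big)\label{eq:evidence}\\
&+\sum_{\mu\ge1}\Big[\tfrac14\eps_0(3\lambda_\mu-1)+\eps_1\big(\lambda_\mu\wK_{\mu\mu}-(2+\lambda_\mu)y_\mu^2\big)-\eps_2(1+\lambda_\mu)\wK_{\mu\mu}^2\Big],\notag
\end{align}
and the posterior satisfies
\begin{equation}\label{eq:posterior}
\frac{Z_\infty(x;\tau)}{Z_\infty(x;0)}=\exp\Big[-i\tau\sum_{\mu\ge1}a_\mu y_\mu(1+\rho_\mu-\rho_0)-\frac{\tau^2}2|\wx_\perp|^2(1-2\rho_0)+\mathcal R\Big].
\end{equation}
Here $\mathcal R$ collects the remaining first-order terms, and
\begin{equation}\label{eq:R}
|\mathcal R|\le C\eps\Big(1+\sum_{\mu\ge1}|a_\mu y_\mu|+\Big\|\sum_{\mu\ge1}a_\mu y_\mu\wx_\mu\wx_\mu^\top\Big\|_{\mathrm F}^2\Big),
\end{equation}
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm and $C$ depends only on $\psi,\eta,\kappa$ and upper bounds for $|\tau|$, $|\bar f|$ and $\max_\mu|y_\mu|$.
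\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}(ii), $Z_\infty/\wZ_\infty=\exp[\Gamma(\tau)+O(\eps^2+1/L)]$. Also,
\[
\wZ_\infty(x;\tau)/\wZ_\infty(x;0)=\exp\big[-i\tau\bar f-\tfrac12\tau^2|\wx_\perp|^2\big].
\]
At $\beta=\infty$ the matrix $\Xi$ vanishes except for $\Xi_{00}=|\wx_\perp|^2$, row $0$ of $\Pi$ vanishes, and for $\mu,\nu\ge1$,
\[
\Pi_{\mu\nu}=\delta_{\mu\nu},\qquad \Pi_{\mu0}=a_\mu,\qquad m_\mu=i\alpha_\mu-\tau a_\mu,\qquad
\omega_\mu=iy_\mu,\qquad \omega_0=i\bar f+\tau|\wx_\perp|^2 .
\]
Setting $\tau=0$ in \eqref{eq:Gamma} gives \eqref{eq:evidence}.

For general $\tau$ we have $u_0=d_0:=i\tau\bar f+\tau^2|\wx_\perp|^2$, and $u_\mu=\lambda_\mu+d_\mu$ with $d_\mu:=-i\tau a_\mu y_\mu$ for $\mu\ge1$. The $\tau$-dependent part of $\sum\gamma_{\mu\nu}u_\mu u_\nu$ is therefore
\[
\sum_\mu\rho_\mu d_\mu+\frac{\eps_0}4\tau^4|\wx_\perp|^4+\eps_2\operatorname{tr}\Big[\Big(\sum_\mu d_\mu\wx_\mu\wx_\mu^\top\Big)^2\Big].
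\]
The first sum gives the terms involving $\rho$ in \eqref{eq:posterior}, and the other two terms obey \eqref{eq:R}. The rest of $\Gamma(\tau)-\Gamma(0)$ consists of terms with only the index $0$, which are $O(\eps)$, and of an $O(\eps)$ multiple of $d_\mu$ for each $\mu\ge1$.
\end{proof}

Kernel regression with the features $(1-\rho_\mu)\wx_\mu$ has mean $\sum_{\mu\ge1}a_\mu y_\mu(1-\rho_0)/(1-\rho_\mu)$ and variance $(1-\rho_0)^2|\wx_\perp|^2$. To first order these are the mean and variance displayed in \eqref{eq:posterior}. For equal widths, with $\Sigma=\wX\wX^\top/P$ and $c_{\psi,\eta}=2\int_0^1b^2$,
\[
\rho_\mu=\frac{LP}N\Big[\frac12+c_{\psi,\eta}\,\wx_\mu^\top\Sigma\,\wx_\mu+O\Big(\frac1L+\frac1P\sum_{\nu\ge1}|\alpha_\nu y_\nu|\Big)\Big].
\]

Suppose the labels and $\bar f$ are bounded, and that $\sum|\alpha_\nu y_\nu|$ and the bracket in \eqref{eq:R} are $o(P)$. These conditions stand in for the self-averaging assumption of \cite{HZ24}. The first-order correction to the posterior is then, up to $o(LP/N)$, that of the data-dependent feature map
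\[
\wx\ \longmapsto\ \Big(1-\frac{LP}N\Big[\frac12+c_{\psi,\eta}\,\wx^\top\Sigma\,\wx\Big]\Big)\wx .
\]
This recovers the data-dependent kernel of \cite{HZ24} and the posterior mean in their Proposition 6.2, with the same constant $c_{\psi,\eta}$. Neither is affected by the corrections in \S\ref{sec:compare}. Our variance also contains the term $\wx^\top\Sigma\,\wx$, which this feature map requires but their variance formula omits. Likewise, \eqref{eq:evidence} keeps every first-order term and differs from the truncated expression in their Proposition 6.1.

\end{document}
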